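# An Exact Criterion for Unsupervised Causal Abstraction Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction learned without supervision is meaningful only if the data single it out. Existing guarantees for factor structural causal models (f-SCMs) require anchor variables, linear mechanisms on one side of the factors, and the number of factors. We remove these three requirements for generic analytic mechanisms, and allow factors to be nested to any depth. We obtain three results. (1) A graphical criterion, checkable in polynomial time, is necessary and sufficient for a generic model to be the unique simplest explanation of its observational distribution. It applies to all bipartite and all layered factor graphs, with nonparametric noise. (2) Any model with the same low-level mechanisms, simplest or not, must gather the inputs of each true mechanism at one of its nodes. (3) The graph, including the causal order and the number of factors, can be estimated consistently from observational samples.

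## 1 Introduction

Genes, neurons and the units of a trained network are measured one at a time, but we reason about them through summaries that act on one another. Causal abstraction specifies when such summaries correctly predict the effects of interventions (Rubenstein et al., 2017; Beckers and Halpern, 2019).

Saulus et al. (2026) ask whether the summaries can be learned from low-level measurements alone. They study systems in which observed variables interact through deterministic latent factors, and show that the factors form a causal abstraction. They identify these factors when each has a private parent and a private child (its *anchors*), the mechanisms on one side are linear, and the number of factors is known.

These conditions exclude the cases in which discovery is most needed. In a distributed computation, no unit need belong to a single concept, concepts are nonlinear functions of other concepts, and there may be more concepts than units. Several explanations can then fit the same behavior (Méloux et al., 2025; Sutter et al., 2025). The underlying question is therefore which high-level structures are determined by low-level data at all.

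We answer this question for generic mechanisms. Three elementary operations can rewrite a model without changing its behavior or making it more complex. We call a graph *rigid* if none of them applies, and prove that there is no other ambiguity. On a rigid graph, the observational distribution determines the number of factors, every edge, and every factor up to a reparameterization of its own values. Competing models may have any graph of no greater complexity, and need not be generic or rigid. In particular, one density on $\mathbb R^4$ can identify arbitrarily many factors.

## 2 Related work

Factor graphs were introduced for causal discovery by Lopez et al. (2022), and Saulus et al. (2026) is the closest work to ours. Their theorems cover linear mechanisms, which are not generic in our sense, whereas ours cover generic nonlinear ones. Bing et al. (2026) identify nonlinear bottlenecks when the graph is known and the effect functions are injective. Massidda et al. (2026) complete a partially specified linear abstraction. Zaghw et al. (2026) determine which changes of representation preserve a given abstraction.

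For noisy latent variables, Kong et al. (2023) identify nonlinear hierarchies using pure children, and Dai et al. (2026) characterize equivalence in the linear non-Gaussian case. Our condition (R2) excludes the *surrounding parents* known from causal representation learning (Varıcı et al., 2023; Jin and Syrgkanis, 2023). For additive Gaussian noise, identifiability of the observed graph is known (Peters et al., 2014), and we reuse the leaf test of Rolland et al. (2022).

Our results also give a uniqueness theorem for superpositions of functions. Since Hilbert and Ostrowski, superpositions have been studied through the differential equations they satisfy (Beloshapka, 2018; Filom et al., 2020). Farhoodi et al. (2019) characterize those computed on trees with distinct inputs. Uniqueness is known for special node functions, including generic tanh networks (Fefferman, 1994) and some shallow Kolmogorov–Arnold networks (arXiv:2612.38050). For general compositional functions, Zhou et al. (2026) note that the graph need not be identifiable and do not aim to recover it.

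Our tools have classical sources. Ranks are computed by disjoint paths (Lindström, 1973), and derivations of the coefficient field are standard in differential algebra. Lemma 2 is a variable-coefficient relative of Darmois–Skitovich elimination, and an elementary form of the additivity of characteristic varieties. Lemma 4 parallels the flatness of the geometries of Hrushovski (1993).

## 3 Background notions

Throughout, we fix the number $n$ of observed variables and an arbitrary upper bound $N$ on the number of factors.

**Definition 1 (Deep f-SCM).** A *deep f-DAG* $G$ is a directed acyclic graph on observed variables $X_1,\dots,X_n$ and $m\le N$ latent factors, in which every factor has a parent. A *model* $\mathcal M$ on $G$ sets $Z_k=F_k(\mathrm{Pa}_k)$ for each factor. It generates the observed variables in one of two ways.

- *Free noise:* given its parents, $X_j$ has density $\exp F_j(x_j,\mathrm{Pa}_j)$.
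- *Additive noise:* $X_j=F_j(\mathrm{Pa}_j)+\sigma_jU_j$, with $\sigma_j>0$ and independent standard Gaussian $U_j$.

All variables are scalar, and all mechanisms are real analytic on the whole space. We only compare models of the same noise type, and we mark the competing model by a tilde.

Substituting the factor mechanisms into one another expresses each factor as a function $z_k(x)$ of the observed values, and each $F_j$ as a function $\varphi_j(x)$. The $\varphi_j$ are the *low-level mechanisms*, and $\tau=(z_k)_k$ is the *state map*. Following Saulus et al. (2026), two models are *$\mathcal X$-equivalent* if $\varphi=\tilde\varphi$. Under additive noise this notion does not involve the noise, so it also applies to deterministic computations.

**Definition 2 (Circuit).** The *circuit* of $G$ splits each $X_j$ into an *input* $x_j$, which keeps the outgoing edges, and an *output* $j$, which keeps the incoming edges. Under free noise, output $j$ also receives a private input $x_j'$, the point at which its density is evaluated.

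The *wires* are the inputs and the factors. The *gates* are the nodes that have parents. The *arity* $d_v$ of a gate is its number of parents in the circuit. Its *family* $\mathrm{Fam}_v$ is $\mathrm{Pa}_v\cup\{v\}$ for a factor, and $\mathrm{Pa}_v$ for an output.

**Definition 3 (Genericity).** A property holds *generically on $G$* if there is a nonzero polynomial $P$, in finitely many derivatives of order at least one of the mechanisms, such that the property holds whenever $P\ne0$ at some $x\in\mathbb R^n$. Each derivative is evaluated at the values its arguments take at $x$, with $x'=x$.

This condition is open. It is also dense, because any small change of finitely many derivatives can be realized by adding small trigonometric polynomials to the mechanisms. For a conditional density, we instead change variables from $x_j$ to $x_j+g$, with $g$ a small trigonometric polynomial in all arguments. This preserves normalization, and its first-order effect $g\,\partial_{x_j}F_j+\partial_{x_j}g$ can have arbitrary derivatives at a point.

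Under additive noise, a generic property holds for almost all weights when the mechanisms are sufficiently wide tanh networks. Indeed, such networks realize arbitrary derivatives at a point, and $P$ is analytic in the weights. If the mechanisms are random and every finite set of their derivatives at $x$ has a joint density, then our results hold almost surely for all $N$ at once.

## 4 Towards an exact criterion

Every model is $\mathcal X$-equivalent to one without factors, so an abstraction must be selected by its simplicity. A function of $d$ arguments, each resolved into $q$ values, has $q^d$ parameters. This suggests the following order.

**Definition 4 (Complexity).** Let $c_G(q)=\sum_v q^{d_v}$, summed over gates. We write $\tilde G\preceq G$, or $\tilde{\mathcal M}\preceq\mathcal M$, if $c_{\tilde G}(q)\le c_G(q)$ for all large $q$.

**Definition 5 (Identifiability).** $\tilde{\mathcal M}$ is a *reparameterization* of $\mathcal M$ if, after relabeling its factors, $\tilde G=G$ and, near almost every $x$, each $\tilde z_k$ is an invertible analytic function $\rho_k$ of $z_k$.

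$\mathcal M$ is *identifiable* from its observational distribution, or from its low-level mechanisms, if every $\tilde{\mathcal M}\preceq\mathcal M$ that shares them is a reparameterization of $\mathcal M$.

For a set $S$ of circuit nodes, let $r(S)$ be the largest number of vertex-disjoint directed paths from the inputs to $S$. Paths of length zero are allowed. We call $S$ *independent* if $r(S)=|S|$. The *closure* $\mathrm{cl}(S)$ is the set of wires $w$ with $r(S\cup\{w\})=r(S)$. These are the wires whose values can be computed locally from those of $S$.

**Definition 6 (Rigidity).** $G$ is *rigid* if its circuit satisfies the following.

- **(R1)** For every gate $v$, the set $\mathrm{Pa}_v$ is independent and $\mathrm{cl}(\mathrm{Pa}_v)=\mathrm{Fam}_v$.
- **(R2)** For every factor $k$ and every parent $p$ of $k$, some child of $k$ is not a child of $p$.
- **(R3)** No factor has an output of arity one as its only child.

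Rigidity can be checked by polynomially many maximum-flow computations. Condition (R3) is automatic under free noise.

**Key idea.** Each condition blocks one rewriting. If (R1) fails, a gate can obtain the same information from different wires. If (R2) fails, $Z_k$ can be replaced by its sum with a parent, which all its children then subtract. If (R3) fails, the factor can be merged into its child. We show that every alternative explanation is excluded once these three are.

For observational data we use one assumption, on the true graph only.

**Assumption 1.** (a) No observed variable belongs to a triangle, that is, to three pairwise adjacent nodes. (b) No edge joins two observed variables.

Every f-DAG in the sense of Saulus et al. (2026) satisfies both parts. Part (a) also holds whenever edges only join consecutive layers.

## 5 Theoretical results

We first characterize identifiability, and then turn to models with the wrong number of factors. Complete proofs are in Appendix A.

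### 5.1 Identifiability of the graph and the factors

**Theorem 1 (Exact criterion).** *Let $G$ satisfy Assumption 1. For either noise type, the following are equivalent.*

1. *$G$ is rigid.*
2. *Generically on $G$, the model is identifiable from its observational distribution.*
3. *Generically on $G$, the model is identifiable from its low-level mechanisms.*

*The equivalence of 1 and 3 holds for every deep f-DAG under free noise. Under additive noise, it needs only Assumption 1(a).*

Under Assumption 1, intervening on the observed variables therefore makes no additional graph generically identifiable.

To prove the theorem, we first let the Taylor coefficients of the true mechanisms be algebraically independent. A derivation of the coefficient field then perturbs one true mechanism arbitrarily, and any equivalent model must follow this perturbation. It can only do so at a gate that sees all the inputs of that mechanism. The complexity bound makes this correspondence between gates one-to-one. Each factor is then the only information shared by its own inputs and the inputs of all its children. Finally, a compactness argument replaces algebraic independence by a single inequality $P\neq0$.

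**Example 1 (Anchors).** Let $G$ be bipartite between variables and factors. Suppose each factor has at least two parents, a child, and an in-anchor, that is, a parent with no other child. Condition (R2) is immediate.

For (R1), any set of factors is reached by disjoint paths from its anchors. If we add an input to the set, at most one factor loses its anchor, and it can use another parent, which anchors no other factor. This gives (R1) at outputs. It holds at factors because no factor reads another factor's anchor. Under free noise, all graphs covered by Saulus et al. (2026) are thus rigid, and their out-anchors play no role.

**Example 2 (Four variables, any number of factors).** Let $m\ge3$. For $4\le k\le m+4$, give $V_k$ the parents $V_{k-1}$ and $V_{k-3}$. Observe only $V_1,V_2,V_3$ and $V_{m+4}$. No edge joins two observed variables, and edges join indices of opposite parity, so Assumption 1 holds.

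The triples $\{V_k,V_{k-1},V_{k-3}\}$ pairwise share at most one node. Induction on $k$ with Lemma 1(c) shows that every pair of wires is independent and that these are the only dependent triples. This gives (R1). The child $V_{k+1}$ gives (R2), and (R3) is clear. A generic such distribution on $\mathbb R^4$ therefore identifies all $m$ factors.

### 5.2 Global identifiability

Definition 5 is local because a mechanism can fold its values: the factor $g^2$ can always be replaced by $g$. Excluding folds gives a global statement.

**Proposition 1 (Global reparameterization).** *In Theorem 1, let $G$ be rigid and $\mathcal M$ generic. Suppose that the factor mechanisms of $\mathcal M$ have isolated critical points. Suppose also that no factor $k$ has a value $t$ such that $\partial_kF_c$ vanishes on the hyperplane $\{w_k=t\}$ for all its children $c$. Then $\tilde z_k=\rho_k(z_k)$ on all of $\mathbb R^n$, for a single continuous and strictly monotone $\rho_k$.*

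The proof also shows that the $\rho_k$ conjugate the mechanisms. For bipartite graphs, the causal abstraction of Saulus et al. (2026) is built by composing these mechanisms, so it is identified with them.

### 5.3 Models of the wrong size

The next result needs neither rigidity nor a comparison of complexities. A gate $l$ of $\tilde{\mathcal M}$ *covers* a gate $v$ of $\mathcal M$ if, near almost every input, the parents of $v$ are analytic functions of the parents of $l$.

**Theorem 2 (Covering).** *Let every factor of $G$ have an observed descendant. Generically on $G$, every $\mathcal X$-equivalent model covers every gate $v$ of $\mathcal M$. Moreover, at almost every input, the first-order effect on the outputs of perturbing $v$ is a linear combination of the effects of perturbing the gates that cover $v$.*

Each true factor can thus be read, and steered to first order, in every model that reproduces the low-level behavior. With bounded in-degrees, this answers the question of Saulus et al. (2026) about a misspecified number of factors, for exact fits.

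**Corollary 1 (Number of factors).** *Let $G$ be rigid and satisfy Assumption 1(a), with $m$ factors and with exactly $d$ parents at every non-root node. Consider the $\mathcal X$-equivalent models with in-degrees at most $d$ in which the roots of $G$ remain roots. Generically:*

- *none has fewer than $m$ factors;*
- *those with $m$ factors are reparameterizations of $\mathcal M$;*
- *those with more factors cover every gate of $\mathcal M$.*

Indeed, such a model with at most $m$ factors satisfies $c_{\tilde G}\le c_G$ term by term, so Theorem 1 applies. The last item is Theorem 2.

## 6 From identifiability to estimation

Consider free noise and $T$ independent observational samples. Fix a point $x$, an order $\kappa$ and a bound $R$. Call a set $B$ of observed variables *ancestral* if it contains the observed ancestors of its members. The marginal log-density of such a set is $\sum_{j\in B}\varphi_j$.

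**Learning objective.** For each $B$, estimate the density of $X_B$ with a smooth compactly supported kernel of bandwidth $h=T^{-1/(n+2\kappa+2)}$. Let $\hat\ell_B$ collect the derivatives of orders $1$ to $\kappa$ of its logarithm at $x_B$, with $\hat\ell_B=0$ if these are undefined.

A *candidate* is a graph $\tilde G$ together with values in $[-R,R]$ for the derivatives of orders $1$ to $\kappa$ of its mechanisms. The chain rule gives the corresponding derivatives $\tilde\ell_B$ of $\sum_{j\in B}\tilde\varphi_j$. We return a candidate of least complexity subject to

$$\|\tilde\ell_B-\hat\ell_B\|\le\sqrt h\qquad\text{for every } B \text{ ancestral in }\tilde G.$$

**Theorem 3 (Consistency).** *There is an order $\kappa=\kappa(n,N)$ such that every rigid $G$ satisfying Assumption 1 admits a nonzero polynomial $P$ with the following property. Suppose that $P\ne0$ at $x$, and that the true derivatives of orders $1$ to $\kappa$ lie in $[-R,R]$. Then, with probability tending to one, the returned graph is $G$ up to relabeling. Moreover, for some $\theta>0$, the line spanned by each $\nabla z_k(x)$ is estimated with angular error $O_{\mathbb P}(T^{-\theta})$.*

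## 7 Discussion and future work

For generic mechanisms, whether a causal abstraction can be discovered is a property of its graph, and rigidity is exactly that property. Anchors are one way to obtain it. Nonlinearity, depth, and an excess of factors over variables do not prevent it.

The results have limits. The order $\kappa$, the polynomial $P$ and the exponent $\theta$ are not explicit. The estimator searches over all graphs, and we give no efficient algorithm or experiments. Two factors with the same parents violate (R1), so only Theorem 2 applies to fully connected layers. Finally, the observational criterion remains open without Assumption 1, where it must also account for ordinary Markov equivalence.

## References

- S. Beckers and J. Halpern. Abstracting causal models. *AAAI*, 2019.
- V. Beloshapka. Decomposition of functions of finite analytical complexity. *J. Sib. Fed. Univ. Math. Phys.* 11, 2018.
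- S. Bing, J. Wahl and J. Runge. Structural causal bottleneck models. arXiv:2603.08682, 2026.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780, 2026.
- R. Farhoodi, K. Filom, I. Jones and K. Kording. On functions computed on trees. arXiv:1904.02309, 2019.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
- K. Filom, K. Kording and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.
- E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic* 62, 1993.
- J. Jin and V. Syrgkanis. Learning causal representations from general environments. Preprint, 2023.
- L. Kong et al. Identification of nonlinear latent hierarchical models. arXiv:2306.07916, 2023.
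- B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.* 5, 1973.
- R. Lopez, J.-C. Hütter, J. Pritchard and A. Regev. Large-scale differentiable causal discovery of factor graphs. *NeurIPS*, 2022.
- R. Massidda, D. Bacciu and S. Magliacane. Learning sufficient extensions of linear causal abstractions. arXiv:2611.37190, 2026.
- M. Méloux, S. Maniu, F. Portet and M. Peyrard. Everything, everywhere, all at once: is mechanistic interpretability identifiable? *ICLR*, 2025.
- J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- P. Rubenstein et al. Causal consistency of structural equation models. *UAI*, 2017.
- T. Saulus, S. Lacoste-Julien and D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.
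- D. Sutter, J. Minder, T. Hofmann and T. Pimentel. The non-linear representation dilemma. *NeurIPS*, 2025.
- *Uniqueness of shallow Kolmogorov–Arnold networks: sparse nodes, few inputs, and exact reconstruction.* arXiv:2612.38050, 2026.
- B. Varıcı et al. Score-based causal representation learning with interventions. Preprint, 2023.
- K. Zaghw, W. Brendel and P. Reizinger. When do learned blocks preserve causal meaning? arXiv:2610.18155, 2026.
- H. Zhou, C. Dovrolis and S. Mussmann. Learning computational structure for sample-efficient prediction. arXiv:2610.28555, 2026.

# Appendix

## A Proofs of the theoretical results

Sections A.1 to A.3 work with formal power series. Section A.4 transfers their conclusions to analytic models.

### A.1 Formal circuits

Let $\Bbbk$ be a field of characteristic zero. Let $K$ be the fraction field of $\Bbbk[[x]]$, with one indeterminate per input. A *formal circuit* assigns to each gate $v$ a series $F_v$ over $\Bbbk$ in its parents, without constant term. Every node then has a value $z_v\in\Bbbk[[x]]$, written $\varphi_j$ at an output. A non-input node without parents has value $0$. The circuit is *free* if all coefficients of all $F_v$ are algebraically independent over $\mathbb Q$.

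We use the following notation.

- $u_v=(z_p)_{p\in \mathrm{Pa}_v}$.
- $W(S)$ is the $K$-span of the gradients $dz_w$, $w\in S$, and $W_v=W(\mathrm{Pa}_v)$.
- $b_v$ is the vector of total derivatives of the outputs with respect to $z_v$. Its entry $b_v^j$ is the sum, over directed paths from $v$ to $j$, of the product of $\partial_pF_c(u_c)$ over the edges $p\to c$ of the path. For an output, $b_j=e_j$.

Distinct paths give distinct monomials in the linear coefficients. In a free circuit, $\sum_{j\in B}b_v^j$ is therefore nonzero whenever $v$ belongs to $B$ or has a path to $B$.

**Lemma 1 (Ranks).** *Let $S$ be a set of nodes of a free circuit.*

*(a) $\dim W(S)=r(S)$, and the gradients already have this rank at the origin.*

*(b) If $g\in\Bbbk[[x]]$ and $dg\in W(S)$, then $g$ is a series in $z_S$.*

*(c) If a gate $v$ is neither in $S$ nor an ancestor of $S$, and $dz_v\in W(S)$, then $\mathrm{Pa}_v\subseteq\mathrm{cl}(S)$.*

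*Proof.* (a) By Lindström's lemma, a minor of the Jacobian is the signed sum of the weights of the vertex-disjoint path systems joining its inputs to its nodes. It vanishes if there is no such system. Otherwise, its value at the origin is a signed sum of distinct monomials in algebraically independent elements, and is nonzero.

(b) By (a), some $r(S)$ of the values $z_S$ extend to a formal coordinate system. The derivatives of $g$ in the remaining coordinates vanish.

(c) Suppose $p\in \mathrm{Pa}_v\setminus\mathrm{cl}(S)$. There are $r(S)+1$ disjoint paths into $S\cup\{p\}$. One ends at $p$, and none contains $v$. Extending it by $p\to v$ gives $r(S\cup\{v\})>r(S)$, contrary to (a). ∎

Thus $\mathrm{cl}(S)$ is the set of wires whose gradients lie in $W(S)$. We call $S$ *closed* if $\mathrm{cl}(S)=S$. Intersections of closed sets are closed.

**Lemma 2 (Separation).** *Let $u,u^1,\dots,u^L$ be tuples of series without constant term, whose gradients span $W\neq0$ and $W^1,\dots,W^L$. Assume $W\not\subseteq W^l$ for all $l$, and let $a,a_1,\dots,a_L\in K$. Suppose that for every polynomial $t$ without constant term there are series $t_l$ with*

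$$a\,t(u)=\sum_l a_l\,t_l(u^l).$$

*Then $a=0$.*

*Proof.* Otherwise, divide by $a$ and discard the terms with $a_l=0$. Since $\Bbbk$ is infinite, some $\Bbbk$-linear combination $s$ of the entries of $u$ has $ds\ne0$ and $ds\notin W^l$ for all $l$. For each $e\ge1$, the hypothesis gives

$$s^e=\sum_l f_l,\qquad f_l=a_l\,t_l(u^l),$$

where the $t_l$ depend on $e$.

A vector field is a $K$-linear combination of the $\partial/\partial x_i$. Let $\mathcal D$ be the ring of operators generated by $K$ and the vector fields that annihilate $s$. Filtered by order, its associated graded ring is a finitely generated commutative $K$-algebra. Hence $\mathcal D$ is left Noetherian.

Fix a vector field $Y$ with $Ys=1$. Then $[Y,\mathcal D]\subseteq\mathcal D$. Since $ds\notin W^l$, there is also a vector field $Y_l$ with $Y_ls=1$ that annihilates $u^l$. It follows that

$$Yf_l=A_lf_l,\qquad A_l=(Y-Y_l)+\frac{Y_l(a_l)}{a_l}\in\mathcal D.$$

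Iterating gives $Y^if_l=A_{l,i}f_l$, where $A_{l,0}=1$ and $A_{l,i+1}=[Y,A_{l,i}]+A_{l,i}A_l$. These operators lie in $\mathcal D$ and do not depend on $e$.

The vectors $(A_{l,i})_l$, for $i\ge0$, generate a finitely generated left submodule of $\mathcal D^L$. So there are $\nu\ge1$ and $Q_i\in\mathcal D$ with $A_{l,\nu}=\sum_{i<\nu}Q_iA_{l,i}$ for all $l$. Applying this to $f_l$ and summing over $l$ gives

$$Y^\nu s^e=\sum_{i<\nu}Q_iY^is^e.$$

Each $Q_i$ commutes with multiplication by $s$. Writing $(e)_i=e(e-1)\cdots(e-i+1)$, we obtain

$$(e)_\nu=\sum_{i<\nu}Q_i(1)\,s^{\nu-i}\,(e)_i\qquad\text{for all }e\ge\nu.$$

As polynomials in $e$ over $K$, the left side has degree $\nu$ and the right side has smaller degree. This is a contradiction. ∎

**Lemma 3 (Formal covering).** *Let $\mathcal C$ be free, and let $\tilde{\mathcal C}$ be any formal circuit with the same inputs and outputs. Suppose $\Lambda\varphi=\Lambda\tilde\varphi$ for a rational matrix $\Lambda$. Then every gate $v$ of $\mathcal C$ satisfies*

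$$\Lambda b_v\in\operatorname{span}_K\{\Lambda\tilde b_l:\ W_v\subseteq\tilde W_l\}.$$

*Proof.* Let a derivation $\delta$ of $\Bbbk$ act on series coefficient by coefficient. It annihilates the inputs. The Leibniz rule gives $\delta z_c=(\delta F_c)(u_c)+\sum_p\partial_pF_c(u_c)\,\delta z_p$ at each gate. Hence, in any formal circuit,

$$\delta\varphi=\sum_c b_c\,(\delta F_c)(u_c).\tag{1}$$

In characteristic zero, a derivation can be prescribed arbitrarily on an algebraically independent set. To see this, complete the set to a transcendence basis, and extend the derivation through the remaining algebraic extension. So, for each polynomial $t$ without constant term, we can choose $\delta$ with $\delta F_v=t$ and $\delta F_c=0$ at all other gates of $\mathcal C$. Applying it to $\Lambda\varphi=\Lambda\tilde\varphi$ yields

$$\Lambda b_v\,t(u_v)=\sum_l\Lambda\tilde b_l\,(\delta\tilde F_l)(\tilde u_l).$$

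Let $\lambda$ be a $K$-linear form that vanishes on the stated span. After applying $\lambda$, only terms with $W_v\not\subseteq\tilde W_l$ remain on the right. Lemma 2 gives $\lambda(\Lambda b_v)=0$, as required. ∎

**Lemma 4 (Shared information).** *Let $S,S'$ be closed sets of wires in a free circuit. If $g\in\Bbbk[[x]]$ and $dg\in W(S)\cap W(S')$, then $dg\in W(S\cap S')$.*

*Proof.* Assume $g(0)=0$. By Lemma 1(b), $g=\alpha(z_S)=\beta(z_{S'})$. Regard $\nabla\alpha(z_S)$ and $\nabla\beta(z_{S'})$ as vectors indexed by all wires, supported on $S$ and $S'$. Let $\gamma_w$ be the total derivative of $\alpha(z_S)-\beta(z_{S'})$ with respect to wire $w$. Then

$$\gamma_w=(\nabla\alpha-\nabla\beta)_w+\sum_{\text{factors }k:\ w\in \mathrm{Pa}_k}\gamma_k\,\partial_wF_k(u_k).\tag{2}$$

At inputs $\gamma_w=0$, because the difference is identically zero.

For a factor $k$, choose $\delta$ with $\delta F_k=t$ and with $\delta F_c=0$ at all other factors. Equation (1) gives

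$$\gamma_k\,t(u_k)=(\delta\beta)(z_{S'})-(\delta\alpha)(z_S).$$

By Lemma 2, $\gamma_k=0$ unless $W_k\subseteq W(S)$ or $W_k\subseteq W(S')$. Since both sets are closed, we can split the factors with $\gamma_k\ne0$ into a set $I$ whose families lie in $S$ and a set $I'$ whose families lie in $S'$.

Let $\xi_k=e_k-\sum_p\partial_pF_k(u_k)\,e_p$, which is supported on $\mathrm{Fam}_k$. Equation (2) says that $\nabla\alpha-\nabla\beta=\sum_k\gamma_k\xi_k$. Therefore the vector

$$\nabla\alpha-\sum_{k\in I}\gamma_k\xi_k=\nabla\beta+\sum_{k\in I'}\gamma_k\xi_k$$

is supported on $S\cap S'$. The linear map $e_w\mapsto dz_w$ annihilates every $\xi_k$, so it sends this vector to $dg$. ∎

### A.2 Rigid circuits are unique

Let $G$ be rigid, and suppose Assumption 1(a) holds if the noise is additive. In a free circuit on $G$, condition (R1) gives $\dim W_v=d_v$. We need three further facts.

**(F1)** *If $k$ is a factor and $W_k\subseteq W_v$, then $v=k$.* By (R1), $\mathrm{Fam}_k\subseteq\mathrm{Fam}_v$. If $v\ne k$, then $k\in\mathrm{Pa}_v$, so $v\notin \mathrm{Fam}_k$. The dependent set $\mathrm{Fam}_k$ would then lie in the independent set $\mathrm{Pa}_v$.

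**(F2)** *Every factor has an output descendant and at least two parents.* By (R2), every factor has a child, and so reaches an output. If $k$ had one parent, then $W_k=K\,dz_k\subseteq W_c$ for a child $c$, contrary to (F1).

**(F3)** *If an output $j$ descends from a factor $k$ and $\mathrm{Pa}_j\subseteq\mathrm{Fam}_k$, then $\mathrm{Pa}_j=\{k\}$.* Under free noise, the private input of $j$ makes the hypothesis impossible. Under additive noise, the last edge of a path from $k$ to $j$ starts in $\mathrm{Fam}_k$, hence at $k$. Any other parent of $j$ would form a triangle with $k$ and $X_j$.

**Lemma 5 (Formal rigidity).** *Let $\mathcal C$ be a free circuit on such a graph $G$. Let $\tilde{\mathcal C}$ be a formal circuit on $\tilde G\preceq G$ with $\tilde\varphi=\varphi$. After relabeling, $\tilde G=G$ and $\tilde z_k=\rho_k(z_k)$, where the $\rho_k$ are series with $\rho_k'(0)\ne0$.*

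*Proof.* **Step 1: matching the spaces.** Let $N_d$ count the gates of arity $d$. For a space $W$, let $\mu(W)$ count the gates with $W_v=W$, and put

$$E(W)=\operatorname{span}\{b_v:W_v\supseteq W\},\qquad E^+(W)=\sum_{W'\supsetneq W}E(W').$$

If $\dim W\ge2$, then $\dim E(W)/E^+(W)=\mu(W)$. When $W=W_k$ for a factor $k$, this follows from (F1) and $b_k\ne0$. Otherwise, the gates counted by $\mu(W)$ are outputs $j$, with $b_j=e_j$. By (F3), every vector of $E^+(W)$ vanishes in these coordinates, which gives the formula.

We prove two claims by descending induction on $d\ge2$.

- $\tilde N_d=N_d$, and every gate $l$ of $\tilde{\mathcal C}$ of arity $d$ has $\dim\tilde W_l=d$.
- If $\dim W=d$, then $\tilde\mu(W)=\mu(W)$ and $\tilde E(W)=E(W)$.

Both are trivial for large $d$. Assume they hold above $d$, and let $\dim W=d$. Then $\tilde E^+(W)=E^+(W)$, while Lemma 3 gives $E(W)\subseteq\tilde E(W)$. Hence

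$$\mu(W)\le\dim\tilde E(W)/\tilde E^+(W)\le\tilde\mu(W).$$

By the induction hypothesis, a gate with $\dim\tilde W_l=d$ has arity exactly $d$. Summing over $W$ gives

$$N_d\le\#\{l:\dim\tilde W_l=d\}\le\tilde N_d\le N_d.$$

The last inequality holds because $\tilde G\preceq G$ and the counts above $d$ agree. All these inequalities are therefore equalities, which proves both claims.

**Step 2: matching the factors.** Let $k$ be a factor. By (F1), (F2) and Step 1, exactly one gate $\pi(k)$ of $\tilde{\mathcal C}$ has a space containing $W_k$. That space equals $W_k$, and $b_k$ is proportional to $\tilde b_{\pi(k)}$.

Suppose $\pi(k)$ is an output $j$. Then $b_k$ is proportional to $e_j$, so $j$ is the only output below $k$. Also $d\varphi_j\in\tilde W_j=W_k$, so Lemma 1(c) and (F3) give $\mathrm{Pa}_j=\{k\}$. Any other child of $k$ would have to reach $j$, which is now impossible. This contradicts (R3).

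Thus $\pi$ maps factors injectively to factors. An output that is a gate of $\mathcal C$ is nonconstant, so it is also a gate of $\tilde{\mathcal C}$. On the other hand, Step 1 and $\tilde G\preceq G$ give $\tilde N_1\le N_1$, so $\tilde{\mathcal C}$ has no more gates than $\mathcal C$. Hence $\pi$ is a bijection on factors and $\tilde N_1=N_1$. Relabel so that $\pi$ is the identity.

**Step 3: a factor uses all its inputs.** We claim that $d\tilde z_k\notin W(S)$ for every $S\subsetneq\mathrm{Pa}_k$. Otherwise, $\tilde z_k=\alpha(z_S)$ by Lemma 1(b). In $\tilde{\mathcal C}$, replace gate $k$ by $\alpha$, and feed it by copies of the gates of $\mathcal C$ that compute $z_S$. The resulting formal circuit still computes $\varphi$. By (F1) and Step 2, none of its gates has a space containing $W_k$. This contradicts Lemma 3, since $b_k\neq0$.

It follows that, for every wire $w$ and every gate $v$ of $\mathcal C$,

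$$d\tilde z_w\in W_v\ \Longrightarrow\ w\in\mathrm{Fam}_v.\tag{3}$$

For inputs, this is (R1). For a factor $w\ne v$, we also have $d\tilde z_w\in W_w$. Lemma 4 then gives $d\tilde z_w\in W(S)$ with $S=\mathrm{Fam}_w\cap\mathrm{Fam}_v$. If $w\notin S$, then $S\subsetneq\mathrm{Pa}_w$ by (F1), contrary to the claim.

**Step 4: the edges.** For a factor $k$, (3) gives $\widetilde{\mathrm{Pa}}_k\subseteq\mathrm{Pa}_k$. The arities agree, so the parent sets agree.

For an output gate $j$, we show $\mathrm{Pa}_j\subseteq\widetilde{\mathrm{Pa}}_j$ in two cases.

- Suppose $\tilde d_j\ge2$. By Steps 1 and 2, $\tilde W_j=W_i$ for an output $i$ with $d_i=\tilde d_j$. By (3), $\widetilde{\mathrm{Pa}}_j=\mathrm{Pa}_i$. Since $d\varphi_j\in W_i$, Lemma 1(c) gives $\mathrm{Pa}_j\subseteq\mathrm{Pa}_i$.
- Suppose $\widetilde{\mathrm{Pa}}_j=\{w\}$. Then $d\tilde z_w$ and $d\varphi_j$ are nonzero and proportional, so $w\in\mathrm{Pa}_j$ by (3). If $w$ is an input, Lemma 1(c) gives $d_j=r(\mathrm{Pa}_j)\le1$. If $w$ is a factor, then $d\varphi_j\in W_w$, and Lemma 1(c) and (F3) give $\mathrm{Pa}_j=\{w\}$.

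The two circuits have the same number of gates of each arity, hence the same number of edges. All these inclusions are therefore equalities, and $\tilde G=G$. In both cases above, the gradients of the parents of $j$ in $\tilde{\mathcal C}$ lie in $W_j$.

**Step 5: the values.** We now know that $d\tilde z_k$ lies in $W_k$ and in $W_c$ for each child $c$ of $k$. By (R2),

$$\mathrm{Fam}_k\cap\bigcap_c\mathrm{Fam}_c=\{k\}.$$

Repeated use of Lemma 4, followed by Lemma 1(b), gives $\tilde z_k=\rho_k(z_k)$.

Let $\rho$ be the identity at inputs and outputs. Since $u_c$ is part of a coordinate system, $\tilde F_c\circ\rho=\rho_c\circ F_c$. For a child $c$ of $k$, this gives

$$\partial_k\tilde F_c(0)\,\rho_k'(0)=\rho_c'(0)\,\partial_kF_c(0).$$

Induction in reverse topological order shows that $\rho_k'(0)\ne0$. ∎

### A.3 Recovering the causal order

**Lemma 6 (Causal order under free noise).** *Let $\mathcal C$ be a free circuit for free noise on a rigid graph $G$ that satisfies Assumption 1. Let $\tilde{\mathcal C}$ be a formal circuit on $\tilde G\preceq G$. Suppose that, after setting $x'=x$,*

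$$\sum_{j\in B}\varphi_j=\sum_{j\in B}\tilde\varphi_j\tag{4}$$

*for every $B$ that is ancestral in both graphs. Then $\varphi=\tilde\varphi$.*

*Proof.* We work in the *merged* circuits, where output $j$ reads $x_j$ in place of $x_j'$. The first of them is still free. In this proof, $\mathrm{Pa}_j$ denotes the parents of $X_j$ in $G$. Their values do not depend on $x_j$, so $W_j=W(\mathrm{Pa}_j)\oplus K\,dx_j$.

**The set $\mathrm{Pa}_j\cup\{x_j\}$ is closed.** Otherwise, let $w$ be the first additional wire of its closure in a topological order. If $z_w$ does not depend on $x_j$, then $dz_w\in W(\mathrm{Pa}_j)$, contrary to (R1). So $w$ is a factor descending from $x_j$, and by acyclicity it is not an ancestor of $\mathrm{Pa}_j$. Lemma 1(c) and the choice of $w$ give $\mathrm{Pa}_w\subseteq\mathrm{Pa}_j\cup\{x_j\}$. Then $w$ reads $x_j$ and, by (F2), a parent of $X_j$. This is a forbidden triangle.

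**If $v\ne v'$ and $d_v\ge2$, then $W_v\not\subseteq W_{v'}$.** Suppose the inclusion holds. There are four cases.

- Both gates are factors. This contradicts (F1).
- $v$ is a factor and $v'$ is an output $j$. Then the dependent set $\mathrm{Fam}_v$ lies in the independent set $\mathrm{Pa}_j\cup\{x_j\}$.
- $v$ is an output $j$ and $v'$ is an output $i$. Then $x_j\in\mathrm{Pa}_i$, contrary to Assumption 1(b).
- $v$ is an output $j$ and $v'$ is a factor $k$. Then $x_j\in\mathrm{Pa}_k$, so $k\notin \mathrm{Pa}_j$ and $\varnothing\ne\mathrm{Pa}_j\subseteq\mathrm{Pa}_k$. This is a forbidden triangle.

**Every gate of $\tilde{\mathcal C}$ of arity at least two has the space of a gate of $\mathcal C$.** Apply Lemma 3 to (4), with $B$ the set of all variables. Each $W_v$ then lies in some $\tilde W_l$. We show by descending induction on $d\ge2$ that the gates of arity $d$ in the two circuits correspond bijectively, with equal spaces.

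If $d_v=d$, the induction hypothesis and the previous claim exclude $\tilde d_l>d$. Hence $\tilde d_l=d$ and $\tilde W_l=W_v$. These $N_d$ spaces are distinct and $\tilde N_d\le N_d$, which completes the induction.

**Removing sinks.** Fix a topological order of the observed variables in $\tilde G$. Let $B$ be an initial segment that is also ancestral in $G$, starting with the full set. Let $s$ be its last element.

Suppose that $x_s$ has a path to an output $j\in B\setminus\{s\}$ in $\mathcal C$. By Assumption 1(b), this path contains a factor $k$. Both $W_k$ and $W_j$ contain a vector with nonzero $dx_s$ component.

Among the gates of $\tilde{\mathcal C}$ that contribute to (4), only output $s$ depends on $x_s$. Lemma 3, applied to this $B$, gives $W_k,W_j\subseteq\tilde W_s$. In particular $\tilde d_s\ge2$, so $\tilde W_s=W_v$ for a gate $v$ of $\mathcal C$. Since $k$ and $j$ have arity at least two, this forces $k=v=j$, a contradiction.

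Hence $B\setminus\{s\}$ is ancestral in both graphs. Subtracting the two instances of (4) gives $\varphi_s=\tilde\varphi_s$, and we continue with $B\setminus\{s\}$. On both sides, $x_s$ occurs only as the argument of the density, so renaming it $x_s'$ gives the identity in the original circuits. ∎

### A.4 Proof of Theorem 2 and of sufficiency in Theorem 1

Fix the circuits of $G$ and $\tilde G$, either both merged or both unmerged. An *expression* is an integer polynomial in the entries of $dz_v$, $d\tilde z_l$, $b_v$ and $\tilde b_l$. Its Taylor coefficients are integer polynomials in the nonconstant Taylor coefficients of the mechanisms.

**Lemma 7 (Transfer).** *Fix finitely many expressions. Generically on $G$, the following holds for every model on $\tilde G$. There is a pair of formal circuits on $G$ and $\tilde G$, the first of them free, in which exactly the same expressions vanish identically as in the pair of models.*

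*Proof.* Call a subset of the expressions *bad* if it is not the vanishing set of any such formal pair. Introduce a constant symbol for every coefficient of the two circuits. For a bad subset, the following first-order sentences are inconsistent with the theory of fields of characteristic zero:

1. every nonzero integer polynomial in the coefficients of the first circuit takes a nonzero value;
2. every coefficient of every expression in the subset is zero;
3. every other expression has a nonzero constant term.

By the compactness theorem, finitely many sentences of the first kind suffice for the inconsistency. Let $P$ be the product of their polynomials, over all bad subsets.

Take two analytic models with $P\ne0$ somewhere. By analyticity, there is a point at which $P$ and all expressions that do not vanish identically are nonzero. The Taylor coefficients at that point satisfy the retained sentences of the first kind, and all sentences of the other two kinds for their own vanishing set. That set is therefore not bad. ∎

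There are finitely many graphs $\tilde G$ with at most $N$ factors, so one polynomial serves for all of them.

**Theorem 2.** Take as expressions the entries of $d\varphi_j-d\tilde\varphi_j$, the minors of the matrix of all gradients, and the minors of the matrix of all $b_v$ and $\tilde b_l$. For $\mathcal X$-equivalent models, the formal pair has $\varphi=\tilde\varphi$. The conclusion of Lemma 3 and the fact that $b_v\ne0$ are statements about these minors, so they hold for the analytic pair. Finally, $W_v\subseteq\tilde W_l$ implies that $l$ covers $v$, by the constant rank theorem at the points where $\tilde u_l$ has maximal rank. ∎

**Theorem 1, from 1 to 3.** Use the same expressions and Lemma 5. After relabeling, $\tilde G=G$, and the gradients $d\tilde z_k$ and $dz_k$ are everywhere linearly dependent, with neither identically zero. Near any point where both are nonzero, $\tilde z_k$ is an invertible analytic function of $z_k$. ∎

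**Theorem 1, from 1 to 2.** It remains to show that equal distributions imply $\mathcal X$-equivalence.

Under free noise, equal distributions give (4). Apply Lemma 7 to the merged circuits, with the entries of all sums $\sum_{j\in B}(d\varphi_j-d\tilde\varphi_j)$ as expressions. By Lemma 6, each $\varphi_j-\tilde\varphi_j$ is constant. Normalization makes the constant zero.

Under additive noise, suppose that $x_s$ has a path to output $j$. As a polynomial in the derivatives of the mechanisms, $\partial_s^2\varphi_j$ is nonzero, since the coefficient of $\partial_p^2F_j$ is $(\partial_sz_p)^2$. Multiply $P$ by all these polynomials.

Now remove sinks as in Lemma 6. Let $B$ be ancestral in both graphs, with marginal density $p_B$, and let $s$ be its last element in $\tilde G$. Then $\partial_s^2\log p_B$ is constant. Suppose $x_s$ has a path to an output of $B$ in the circuit of $G$, and let $j$ be the last such output in a topological order of $G$. The Gaussian factorization gives

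$$\partial_j\partial_s^2\log p_B=\sigma_j^{-2}\,\partial_s^2\varphi_j\not\equiv0,$$

a contradiction. Hence $B\setminus\{s\}$ is ancestral in both graphs. Both $\varphi_s$ and $\tilde\varphi_s$ equal $\mathbb E[X_s\mid X_{B\setminus\{s\}}]$, and induction finishes the proof. ∎

### A.5 Proof of necessity in Theorem 1

Private inputs do not affect (R1) or (R2), and the constructions below leave them in place, so we ignore them.

Fix linear factor mechanisms with positive, algebraically independent coefficients. Call a model *near-linear* if the gradients of its factor mechanisms are everywhere within $\varepsilon$ of these. Its other mechanisms are arbitrary. For small $\varepsilon$, all partial derivatives of the factor mechanisms are bounded below by a positive constant. Also, by the proof of Lemma 1(a), $z_S$ has rank $r(S)$ at every point, for every set $S$ of wires.

By the perturbations described after Definition 3, every nonzero $P$ is nonzero at some near-linear model. It therefore suffices to show that, if $G$ is not rigid, each near-linear $\mathcal M$ has an $\mathcal X$-equivalent $\tilde{\mathcal M}\preceq\mathcal M$ that is not a reparameterization. Keeping the same $\sigma_j$, the two models also have the same distribution.

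**Global inversion.** *If $S$ is independent and $w\in\mathrm{cl}(S)$, then $z_w=\psi(z_S)$ for a function $\psi$ analytic on $\mathbb R^S$.*

By Menger's theorem, a set $D$ of $|S|$ wires meets every path from the inputs to $S\cup\{w\}$. Composing mechanisms gives $z_S=\Psi(z_D)$ and $z_w=\psi_0(z_D)$. In the linear model, $\Psi$ is invertible because $z_S$ has rank $|S|$. In a near-linear model, its Jacobian is uniformly close to that invertible matrix. By the contraction principle, $\Psi$ is an analytic diffeomorphism onto $\mathbb R^S$. Take $\psi=\psi_0\circ\Psi^{-1}$.

If $G$ is not rigid, one of the following cases applies. In each case, we assume that the earlier ones do not.

**Case 1: a factor has no child, has only one parent, or violates (R3).** Delete it, and substitute its mechanism into its children. The complexity strictly decreases.

**Case 2: some $\mathrm{Pa}_v$ is dependent.** Let $v$ read only a maximal independent subset of its parents, and reconstruct the others by global inversion. The complexity strictly decreases.

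From now on, every factor has at least two independent parents. By Lemma 1(c), no two factors have parallel gradients. A model with the same factor values and a different edge set is therefore not a reparameterization.

**Case 3: some $w\in\mathrm{cl}(\mathrm{Pa}_v)\setminus\mathrm{Fam}_v$ is not a descendant of $v$ in the circuit.** By basis exchange, replacing a suitable $p\in\mathrm{Pa}_v$ by $w$ gives an independent set with the same closure. Let $v$ read this set, and reconstruct $z_p$ by global inversion. All values and arities are unchanged, but an edge has changed.

The circuit remains acyclic. The gradient of $z_w$ is nonzero on every input that has a path to $w$, and it lies in the span of the gradients of $\mathrm{Pa}_v$. So no output gains an input ancestor, and the deep f-DAG also remains acyclic.

**Case 4: some $\mathrm{cl}(\mathrm{Pa}_v)\setminus\mathrm{Fam}_v$ is nonempty and consists of descendants of $v$.** Let $w$ be its first element in a topological order. Both $v$ and $w$ are factors. Lemma 1(c) and the choice of $w$ give $v\in\mathrm{Pa}_w\subseteq\mathrm{Fam}_v$.

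Compute $w$ directly from $\mathrm{Pa}_v$. Then compute $v$ from $w$ and $\mathrm{Pa}_w\setminus\{v\}$, by inverting $F_w$ in its argument $v$. This inverse is global, since $\partial_vF_w$ is bounded below. The two arities are exchanged and all values are unchanged. Moving $w$ just before $v$ in a topological order of $G$ shows that the new graph is acyclic. Its edge set differs from that of $G$.

**Case 5: (R1) holds, and a parent $p$ of a factor $k$ is a parent of all children of $k$.** Set $\tilde z_k=z_k+z_p$, and let each child subtract $z_p$. The graph is unchanged.

The gradient of $\tilde z_k$ has a positive coefficient on every $dz_q$ with $q\in\mathrm{Pa}_k$. Since $d_k\ge2$, it is parallel to none of them, and it is not parallel to $dz_k$. By (R1), no other wire has its gradient in their span. So $\tilde z_k$ is not a local function of any factor of $\mathcal M$. ∎

### A.6 Proof of Proposition 1

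Choose a base point at which all $u_v$ are submersions, all $dz_k$ are nonzero, and the local relations of Definition 5 hold. Near the corresponding value of $u_v$, we have

$$\tilde F_v\big((\rho_p(w_p))_{p\in\mathrm{Pa}_v}\big)=\rho_v\big(F_v(w)\big),\tag{5}$$

where $\rho$ is the identity at inputs and outputs.

**Extension.** In topological order, we extend each $\rho_k$ analytically to an open interval $J_k$, starting from $J_p=\mathbb R$ at inputs. Let $\Omega_k$ be the box $\prod_{p\in\mathrm{Pa}_k}J_p$ with the critical points of $F_k$ removed. It is connected, since $d_k\ge2$ and these points are isolated. Put $J_k=F_k(\Omega_k)$.

The left side of (5) is analytic on the box. By the identity theorem, its gradient is a multiple of $\nabla F_k$ throughout $\Omega_k$. It is therefore locally an analytic function of $F_k$. Along a path in $\Omega_k$, these local functions continue $\rho_k$ along a path in $\mathbb R$. Continuation along the real line is single-valued, because two intervals have a connected intersection. So $\rho_k$ extends to $J_k$, and (5) holds on $\Omega_k$. At an output, (5) holds on the whole box by analyticity.

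**Monotonicity.** In reverse topological order, we show that $\rho_k'$ has no zero. Suppose $\rho_k'(t)=0$, and differentiate (5) in $w_k$ at a child $c$. Since $\rho_c'$ has no zero, $\partial_kF_c$ vanishes on a nonempty open part of $\{w_k=t\}$, hence on the whole hyperplane. This holds for every child, contrary to the hypothesis.

By induction, $\tilde z_k=\rho_k(z_k)$ on the dense set where all factor gradients are nonzero. If $z_k$ attains an endpoint of $J_k$, the continuity of $\tilde z_k$ gives the monotone function $\rho_k$ a finite limit there. The identity thus extends to $\mathbb R^n$. ∎

### A.7 Proof of Theorem 3

Fix $\tilde G\preceq G$. Let $(\ast)$ be the following statement: some relabeling makes $\tilde G=G$, and makes $d\tilde z_k(0)$ and $dz_k(0)$ nonzero and proportional for every factor $k$. It is a first-order statement about finitely many coefficients.

By Lemmas 5 and 6, $(\ast)$ follows from freeness of the first circuit and from (4). By the compactness theorem, it already follows from a single inequality $P\ne0$ and from (4) up to some finite order $\kappa$. Take the product of the polynomials over $\tilde G$, and the maximum of the orders over all pairs of graphs.

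Let $\ell_B$ denote the true derivative vectors. For a candidate on $\tilde G\preceq G$, set

$$\eta=\max\{\|\tilde\ell_B-\ell_B\|:\ B\text{ ancestral in both graphs}\}.$$

The candidates on $\tilde G$ form a compact cube. On this cube, $\eta$ is continuous and semialgebraic, and $\eta=0$ implies $(\ast)$. So there is $\eta_0>0$ such that every candidate with $\eta\le\eta_0$ has graph $G$ up to relabeling, and has nonzero factor gradients.

On the compact set $\{\eta\le\eta_0\}$, let $\epsilon$ be the largest sine of the angles between corresponding factor gradients, minimized over graph isomorphisms. It is continuous and semialgebraic, and it vanishes wherever $\eta$ does. For two such functions on a compact semialgebraic set, the Łojasiewicz inequality gives $\epsilon\le C\eta^a$ with $C,a>0$ (Bochnak et al., 1998, Corollary 2.6.7).

If $B$ is ancestral in $G$, its marginal density is positive and analytic. The kernel estimates of its derivatives up to order $\kappa$ have bias $O(h)$ and variance $O(T^{-1}h^{-n-2\kappa})=O(h^2)$. Hence $\|\hat\ell_B-\ell_B\|=O_{\mathbb P}(h)$.

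With probability tending to one, all these errors are at most $\sqrt h$. The true model is then a feasible candidate, so the returned candidate has $\tilde G\preceq G$ and $\eta\le2\sqrt h$. For large $T$ this is below $\eta_0$. The returned graph is therefore correct, and $\epsilon\le C(2\sqrt h)^a$. ∎
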